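\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\bP}{\overline{\mathbb{P}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}_{\epsilon}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{A Direct Proof of Asymptotic Optimality for Quickest Change Detection with a Censoring Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax quickest change detection is considered for a sensor that can afford to send only part of its observations. Ren, Chen, Johansson and Shi stated that the censoring strategy with the largest Kullback-Leibler (K-L) divergence is asymptotically optimal when used with the Cumulative Sum (CuSum) procedure in Lorden's problem, or with the Shiryaev-Roberts-Pollak (SRP) procedure in Pollak's problem. We prove first-order optimality for both problems at once, using only a change of measure, Wald's identity and Jensen's inequality. The original theorems assert more, namely an additive error $o(1)$, although their proofs compare only leading terms. We prove this stronger assertion when the log-likelihood ratio has a finite second moment and ties between maximizers are suitably broken. For Pollak's problem the moment condition is among the original hypotheses. For Lorden's problem it is not, and an example shows that the assertion is false without it. Under the original hypotheses for that problem, first-order optimality is the best possible conclusion.
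\end{abstract}

\section{Introduction}
In quickest change detection, a decision maker watches a sequence of observations and must announce a change in their distribution with little delay and few false alarms. The minimax formulations of Lorden \cite{lorden} and Pollak \cite{pollak} minimize a worst-case delay subject to a lower bound $\gamma$ on the average run length (ARL). When the observations come from a wireless sensor, transmission energy is a third concern. A censoring sensor saves energy by staying silent whenever its observation falls in a \emph{no send} region.

Ren et al.\ \cite{ren} studied the joint choice of this region and of the stopping time. Their main results concern the strategy that maximizes the post-censoring K-L divergence. Theorem III.1 of \cite{ren} states that, with CuSum, its Lorden delay is within $o(1)$ of the optimum over all strategies and stopping times as $\gamma\to\infty$. Only a finite K-L divergence is assumed. Theorem III.2 of \cite{ren} states that, with SRP, its Pollak delay is within $o(1)$ of the optimum over all strategies. There the log-likelihood ratio is assumed to have a finite second moment and no point mass.

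The proofs in \cite{ren} rest on the exact optimality of CuSum \cite{moustakides}, Lorden's asymptotic theorem \cite{lorden} and the expansions of \cite{tpp}. They end by computing the limiting ratio of the delays of two fixed strategies. Such a ratio gives no additive error bound, and it does not control competing strategies that vary with $\gamma$.

This paper uses none of those three results. Its contributions are as follows.
\begin{enumerate}
\item A short argument gives first-order optimality against all strategies and stopping times, for both delays and both procedures, under a finite K-L divergence alone (Theorem \ref{thm:first}). This argument, in Section \ref{sec:first}, replaces the two original proofs and the theory behind them.
\item A refinement gives the additive error $o(1)$ under a finite second moment (Theorem \ref{thm:third}). If the maximizer is not unique, a case left undiscussed in \cite{ren}, we specify which one to take.
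\item Theorem III.1 of \cite{ren} is false as printed, even with a unique maximizer. Under its hypotheses, the error $o(\ln\gamma)$ of Theorem \ref{thm:first} cannot be replaced by any prescribed smaller order (Theorem \ref{thm:example}).
\end{enumerate}

The closest earlier work is the following. Censoring and its single-interval structure go back to Rago et al.\ \cite{rago}. Mei \cite{mei} proved the analogous first-order result for quantizers. The usual proof of the first-order lower bound, due to Lai \cite{lai}, selects a time window with few false alarms and applies a maximal law of large numbers. Thus the novelty of Theorem \ref{thm:first} lies in its proof. Ramdas \cite[Prop.~4.7]{ramdas} gives a non-asymptotic information bound related to our Lemma \ref{lem:lower}, under a fixed-horizon false alarm constraint. For one fixed strategy, expansions up to $o(1)$ are classical \cite{siegmund,tpp}, as is the third-order optimality of SRP \cite{pollak}.

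Several ideas are borrowed. Averaging over the change time with survival weights appears in \cite{pt,tpp}, and the weights used for CuSum come from \cite{moustakides}. The pairing of Wald's identity with Jensen's inequality is Wald's \cite{wald}. Section \ref{sec:kl} uses the reassignment step of Bregman clustering \cite{bregman}. Section \ref{sec:third} uses the restart argument of nonlinear renewal theory \cite{laisiegmund}, the optimal stopping problem for one-sided tests \cite{crs,lorden77}, and the Krylov-Bogolyubov averaging argument.

Section \ref{sec:setup} describes the model, Section \ref{sec:main} proves the positive results, Section \ref{sec:example} gives the counterexample, and Section \ref{sec:end} concludes.

\textit{Notations}: $\mathbb{N}=\{0,1,\ldots\}$, $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. We write $\E[Y;F]$ for $\E[Y\mathbf{1}_F]$.

\section{Problem Setup}\label{sec:setup}
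\subsection{Minimax Detection with an Energy Constraint}
Let $P$ and $Q$ be mutually absolutely continuous laws. Put $L=\mathrm{d}Q/\mathrm{d}P$ and $\ell=\ln L$, and assume $0<\mathbb{D}(Q\|P)=\int\ell\dd Q<\infty$. Under $\PP_\nu$, $\nu\in\mathbb{N}\cup\{\infty\}$, the observations $X_1,X_2,\ldots$ are independent, with law $P$ up to and including time $\nu$ and law $Q$ afterwards.\footnote{This is the indexing of \cite{tpp}, under which the delay formulas below are the standard ones. The paper \cite{ren} uses the same formulas and applies the results of \cite{tpp}, but describes $X_\nu$ as the first post-change observation.}

A censoring strategy is a measurable $\{0,1\}$-valued function $\mu$, and $X_k$ is sent when $\mu(X_k)=1$. For $\epsilon\in(0,1]$ the admissible class is $\U=\{\mu:\int\mu\dd P\le\epsilon\}$. Silence counts as a message, with likelihood ratio
\[
c_\mu=\frac{\int(1-\mu)\dd Q}{\int(1-\mu)\dd P}\qquad(0/0=1).
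\]
The log-likelihood ratio $Z_k$ of the $k$th message is therefore $\ell(X_k)$ if $X_k$ is sent, and $\ln c_\mu$ otherwise. Write $Z=Z_1$, $S_k=Z_1+\cdots+Z_k$, and
\[
I_\mu=\E_0Z,\qquad I^*=\sup_{\mu\in\U}I_\mu .
\]
A \emph{maximizer} is a strategy in $\U$ with $I_\mu=I^*$. Section \ref{sec:kl} shows that $I^*\le\mathbb{D}(Q\|P)$ and that a maximizer exists. We assume $I^*>0$, since otherwise no message carries information.

Let $\mathcal{F}_k$ be generated by the first $k$ messages and an independent randomization available at time $0$. For $\nu\le k$ and $\mathcal{F}_k$-measurable $Y\ge0$,
\begin{equation}\label{eq:com}
\E_\nu\big[Ye^{-(S_k-S_\nu)}\big]=\E_\infty Y .
\end{equation}
For an $(\mathcal{F}_k)$-stopping time $T\ge1$, the ARL is $\E_\infty T$, and the two delays are
\[
\D_L^\mu(T)=\sup_{\nu\in\mathbb{N}}\esssup\E_\nu[(T-\nu)^+\mid\mathcal{F}_\nu],\qquad
\D_P^\mu(T)=\sup_{\nu\in\mathbb{N}}\E_\nu[T-\nu\mid T>\nu].
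\]
Since $\{T>\nu\}\in\mathcal{F}_\nu$, we have $\D_P^\mu\le\D_L^\mu$.

\begin{problem}[Lorden]
Attain $\V_L(\gamma)=\inf\{\D_L^\mu(T):\mu\in\U,\ \E_\infty T\ge\gamma\}$.
\end{problem}
\begin{problem}[Pollak]
Attain $\V_P(\gamma)=\inf\{\D_P^\mu(T):\mu\in\U,\ \E_\infty T\ge\gamma\}$.
\end{problem}
Replacing $T$ by $T\wedge k$ increases neither delay. It is therefore enough to consider stopping times with finite ARL.

\subsection{The CuSum and SRP Procedures}
Both procedures have the form
\begin{equation}\label{eq:rec}
R_k=\big(R_{k-1}+w(R_{k-1})\big)e^{Z_k},\qquad T_A=\inf\{k\ge1:R_k\ge A\}.
\end{equation}
For CuSum, $w(r)=(1-r)^+$ and $R_0=0$. For SRP, $w\equiv1$ and $R_0\in[0,A)$ is quasi-stationary. This means that, under $\PP_\infty$, the law of $R_1$ given $T_A>1$ is the law of $R_0$.

In both cases $0\le w\le1$, and $r+w(r)$ is nondecreasing, $1$-Lipschitz and at least $\max(r,1)$. Iterating \eqref{eq:rec} gives
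\begin{align}
R_k&=R_0e^{S_k}+\sum_{\nu<k}w(R_\nu)e^{S_k-S_\nu},\label{eq:sum}\\
\ln R_k&\ge S_k-S_\nu\qquad(\nu<k).\label{eq:dom}
\end{align}

Suppose $I_\mu>0$. Then $Z$ is not constant, so
\[
\rho:=\E_\infty e^{Z/2}=\E_0e^{-Z/2}<1 .
\]
By \eqref{eq:dom}, a long enough run of increments above a small positive constant triggers the alarm. Hence $T_A$ is integrable under every $\PP_\nu$, and its ARL is bounded when $A$ is bounded. As in \cite{ren}, the threshold is chosen so that $\E_\infty T_A=\gamma$, and $\gamma\to\infty$ through values for which this is possible. In particular, $A\to\infty$.

\section{Main Results}\label{sec:main}
We first prove first-order optimality. We then study the maximizers of the K-L divergence, and finally sharpen the error to $o(1)$.

\subsection{First-Order Optimality for Lorden's and Pollak's Problems}\label{sec:first}
The following bound involves the strategy only through $I_\mu$, so it is automatically uniform over $\U$.

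\begin{lemma}\label{lem:lower}
For every strategy $\mu$, every $T$ with $\E_\infty T\ge\gamma$, and every $\lambda>0$,
\[
(I_\mu+\lambda)\,\D_P^\mu(T)\ge\ln(\lambda\gamma).
\]
\end{lemma}
\begin{proof}
We may assume that the ARL and the delay are finite. Make the change time random by setting
\begin{equation}\label{eq:avg}
\bE Y=\frac1{\E_\infty T}\sum_{\nu\ge0}\E_\nu[Y;T>\nu],
\end{equation}
where $Y$ may depend on $\nu$. This defines a probability, because $\PP_\nu(T>\nu)=\PP_\infty(T>\nu)$. Let $N=T-\nu$. Then $\bE N\le\D_P^\mu(T)$, and Wald's identity gives $\bE[S_T-S_\nu]=I_\mu\bE N$. By \eqref{eq:com}, for each $j\ge1$,
\begin{equation}\label{eq:key}
\bE\big[e^{-(S_T-S_\nu)};N=j\big]=\frac1{\E_\infty T}\sum_{\nu\ge0}\PP_\infty(T=\nu+j)\le\frac1\gamma .
\end{equation}
Multiply by $e^{-\lambda j}$, sum over $j$, and apply Jensen's inequality:
\[
e^{-(I_\mu+\lambda)\bE N}\le\bE e^{-(S_T-S_\nu)-\lambda N}\le\frac1{\lambda\gamma}.\qedhere
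\]
\end{proof}

\begin{theorem}\label{thm:first}
Let $\mu^*$ be any maximizer, and let $T_A$ be its CuSum or SRP procedure with ARL $\gamma$. As $\gamma\to\infty$, each of $\V_P(\gamma)$, $\V_L(\gamma)$, $\D_P^{\mu^*}(T_A)$ and $\D_L^{\mu^*}(T_A)$ equals $(1+o(1))\ln\gamma/I^*$.
\end{theorem}
\begin{proof}
The smallest of the four is $\V_P(\gamma)$. By Lemma \ref{lem:lower} it is at least $\ln(\lambda\gamma)/(I^*+\lambda)$ for every $\lambda>0$, which gives the lower bound.

The largest is $\D_L^{\mu^*}(T_A)$. Take $A>1$ and $M>0$ with $\E_0[Z\wedge M]>0$. By \eqref{eq:dom}, $(T_A-\nu)^+$ is at most the first $j$ at which $\sum_{i=1}^j(Z_{\nu+i}\wedge M)\ge\ln A$. This time is independent of $\mathcal{F}_\nu$, and up to it the sum never exceeds $\ln A+M$. Wald's identity gives
\begin{equation}\label{eq:upper}
\D_L^{\mu^*}(T_A)\le\frac{\ln A+M}{\E_0[Z\wedge M]} .
\end{equation}
The denominator tends to $I^*$ as $M\to\infty$, so it remains to show that $A=O(\gamma)$.

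Let $T$ be finite almost surely under every $\PP_\nu$, $\nu\le\infty$. Divide \eqref{eq:sum} at $k=T$ by $R_T$, apply $\E_\infty$, and use \eqref{eq:com} on each event $\{T=k\}$:
\begin{equation}\label{eq:one}
1=\E_0\Big[\frac{R_0}{R_T}\Big]+\sum_{\nu\ge0}\E_\nu\Big[\frac{w(R_\nu)}{R_T};T>\nu\Big].
\end{equation}
For $T=T_A$ this yields $A\le\E R_0+\gamma$. For CuSum, therefore, $A\le\gamma$.

For SRP, $T_A$ is geometric under $\PP_\infty$ with mean $\gamma$. With $s=\E\sqrt{R_0}$, quasi-stationarity gives
\begin{equation}\label{eq:s}
(1-1/\gamma)s=\E_\infty[\sqrt{R_1};T_A>1]\le\rho(1+s),\qquad\text{so } s=O(1).
\end{equation}
Since $R_0<A$, we obtain $A\le s\sqrt A+\gamma$, and hence $A\le s^2+2\gamma$.
\end{proof}

\subsection{Maximizers of the K-L Divergence}\label{sec:kl}
In this subsection it is convenient to allow $[0,1]$-valued functions $m$, read as probabilities of sending. With $c_m$ defined as before, the law of $Z$ is given by
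\begin{equation}\label{eq:law}
\E_0f(Z)=\int mf(\ell)\dd Q+f(\ln c_m)\int(1-m)\dd Q .
\end{equation}
Let $d(x,c)=x\ln(x/c)-x+c$, which is nonnegative and strictly convex in $x$. Differentiation shows that $\int(1-m)\,d(L,c)\dd P$ is smallest at $c=c_m$, where it equals $\mathbb{D}(Q\|P)-I_m$. Hence $I_m\le\mathbb{D}(Q\|P)$ and, for any $m$ and $m'$,
\begin{equation}\label{eq:swap}
I_{m'}-I_m\ge\int(m'-m)\,d(L,c_m)\dd P .
\end{equation}

\begin{lemma}\label{lem:compact}
Let $\mu_n\in\U$ and $I_{\mu_n}\to I^*$. There is a maximizer $\mu$ such that, along a subsequence, the laws of $Z$ under $\PP_0$ and under $\PP_\infty$ converge weakly to those for $\mu$. Along this subsequence the $\PP_0$-laws are uniformly integrable, and $\rho$ converges to its value for $\mu$.
\end{lemma}
\begin{proof}
By weak compactness in $L^2(P)$ and boundedness, there are a subsequence and a $[0,1]$-valued $m$ with $\int\mu_ng\dd P\to\int mg\dd P$ for all $g\in L^1(P)$. Thus $\int m\dd P\le\epsilon$, and \eqref{eq:law} passes to the limit for bounded continuous $f$. If $m=1$ almost everywhere, it is a maximizer. Otherwise $c_{\mu_n}\to c_m$, so \eqref{eq:law} also passes to the limit for $f(z)=z$, and $I_m=I^*$.

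We now make $m$ binary. On an atom of $P$, each $\mu_n$ equals $0$ or $1$, and so does $m$. Hence $E=\{0<m<1\}$ contains no atom. Replace $m$ on $E$ by the indicator of a subset of mass $\int_Em\dd P$ on which $d(L,c_m)$ is largest. This gives a strategy in $\U$. By \eqref{eq:swap}, its divergence would exceed $I^*$ unless $d(L,c_m)$ is almost everywhere constant on $E$. By strict convexity, $L$ therefore takes at most two values on $E$. On each of these level sets, replace $m$ by an indicator with the same integral. The result is a maximizer $\mu$ with the same law of $Z$ as $m$.

Finally, $\E_0e^{-Z}=1$ for every strategy, so the negative parts of $Z$ and the variables $e^{-Z/2}$ are uniformly integrable. Thus $\rho$ converges. Since the means $I_{\mu_n}$ converge to $I_\mu$, the positive parts are uniformly integrable too. The $\PP_\infty$-laws have density $e^{-z}$ with respect to the $\PP_0$-laws. They converge vaguely to a probability law, and hence weakly.
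\end{proof}

\begin{remark}
Inequality \eqref{eq:swap} also gives the two structural results of \cite{ren}. Suppose $P$ has no atoms. Given $\mu\in\U$, let $\mu'$ send a set of mass exactly $\epsilon$ on which $d(L,c_\mu)$ is largest. Then $I_{\mu'}\ge I_\mu$, and $\mu'$ uses all the energy. By convexity of $d$, its no send region is an interval of values of $L$, with the endpoints possibly split.
\end{remark}

\subsection{Third-Order Optimality}\label{sec:third}
To reach an error $o(1)$, we replace Jensen's inequality by an identity and track its terms. Besides standard facts on martingales and optimal stopping, we use the following form of the renewal theorem \cite[Ch.~VIII]{siegmund}, \cite[Ch.~3]{gut}.

\emph{Let $S_k$ be a random walk with finite positive mean, and let $\tau_a=\inf\{k:S_k\ge a\}$. If the steps are non-arithmetic, then $S_{\tau_a}-a$ converges in law, as $a\to\infty$, to a variable $\kappa$ with a density. If they are arithmetic with span $h$, it converges in law to a variable $\kappa$ along $a\in h\mathbb{Z}$.}

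The first lemma says that $\ln R_k$ moves like the random walk once it is large.

\begin{lemma}\label{lem:walk}
Let $I_\mu>0$, $B=1/(1-\rho)$ and $R_0=r\ge0$. The following hold under $\PP_0$.
\begin{enumerate}
\item[(a)] The variables $\xi_k=\ln R_k-S_k$, $k\ge1$, are nonnegative and increase to a limit $\xi$ with $\E_0e^{\xi/2}\le\sqrt r+B$. If $r>0$, then $\xi_k\ge\ln r$ and $\E_0[\xi-\ln r]\le B/\sqrt r$.
\item[(b)] If $A\ge1$, $r<A$ and $t\ge0$, then
\[
\PP_0\big(\ln(R_{T_A}/A)>t\big)\le2B\,\E_0(Z-t+2)^+ .
\]
The same bound holds for $\PP_0(S_{\tau_a}-a>t)$, for every $a>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:sum}, $e^{\xi_k}=r+\sum_{j<k}w(R_j)e^{-S_j}$. This is at least $1$ and at most $r+V$, where $V=\sum_{j\ge0}e^{-S_j}$. Now use $\E_0\sqrt V\le\sum_j\rho^j=B$ and $\ln(1+x)\le\sqrt x$.

(b) Let $Y_k=\ln(R_k+w(R_k))$, so that $Y_{k+1}\ge\ln R_{k+1}=Y_k+Z_{k+1}$. Counting from its first visit, the expected number of visits of $Y$ to a unit interval is at most $\sum_j\PP_0(S_j\le1)\le\sqrt e\,B\le 2B$. Before $T_A$, the value $Y_k$ lies in $(\ln A-i,\ln A-i+1]$ for some $i\in\mathbb{N}$. From there, an overshoot above $t$ at the next step requires $Z_{k+1}>t+i-1$. The claim follows from
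\[
\sum_{i\ge0}\PP_0(Z>t+i-1)\le\E_0(Z-t+2)^+ .
\]
For the walk itself, take $Y_k=S_k$.
\end{proof}

Suppose now that $\int\ell^2\dd Q<\infty$, and fix a maximizer $\mu$. Since $Z$ is either $\ell(X_1)$ or a constant, $\E_0Z^2<\infty$. The bound in (b) is then integrable in $t$, so the overshoots are uniformly integrable. Consequently, as $a\to\infty$,
\begin{equation}\label{eq:G}
\E_0S_{\tau_a}+\ln\E_0e^{-S_{\tau_a}}\longrightarrow G_\mu:=\E\kappa+\ln\E e^{-\kappa}.
\end{equation}
In the arithmetic case this also holds along all $a$, because rounding $a$ up to the lattice does not change $\tau_a$.

Let $\psi(x)=x+e^{-x}-1\ge0$. The next lemma shows that no way of stopping the walk near a distant target makes the mean of $\psi$ appreciably smaller than $G_\mu$.

\begin{lemma}\label{lem:u}
There is a Lipschitz function $u$ on $\mathbb{R}$ such that
\[
0\le u\le\psi,\qquad u(x)\le\E_0u(x+Z),\qquad\liminf_{x\to-\infty}u(x)\ge G_\mu .
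\]
\end{lemma}
\begin{proof}
Let $u(x)=\inf_\tau\E_0\psi(x+S_\tau)$, the infimum being over integrable stopping times $\tau\ge0$ of the walk. Conditioning on the first step gives the dynamic programming equation $u(x)=\min\{\psi(x),\E_0u(x+Z)\}$, and with it the first two properties. By Wald's identity,
\[
u(x)=x-1+v(e^{-x}),\qquad v(y)=\inf_\tau\big(I^*\E_0\tau+y\,\E_0e^{-S_\tau}\big).
\]
The function $v$ is concave and nondecreasing. It satisfies $0\le v(y)\le y$, and $v(y)=y$ for $y\le I^*$.

The choice $\tau=\tau_{-x}$ and Lemma \ref{lem:walk}(b) show that $u$ is bounded on $(-\infty,0]$. Thus $v(y)-\ln y$ is bounded on $[1,\infty)$. By concavity, $0\le yv'(y)\le2(v(y)-v(y/2))$ almost everywhere, and the right side is bounded on $(0,\infty)$. Hence $u$ is Lipschitz.

The ratio $v(y)/y$ is nonincreasing and tends to $0$, so $\{u=\psi\}=[x_0,\infty)$ for some finite $x_0$. For $x<x_0$, let $\tau=\tau_{x_0-x}$. Then $u(x+S_{k\wedge\tau})$ is a nonnegative martingale. Fatou's lemma and the inequality $t-1\ge\ln t$ give
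\[
u(x)\ge\E_0\psi(x+S_\tau)\ge\E_0S_\tau+\ln\E_0e^{-S_\tau}.
\]
Now let $x\to-\infty$ and use \eqref{eq:G}.
\end{proof}

We next insert the weight $w$ into the average \eqref{eq:avg}. From here on, $\D$ and $\V$ denote Lorden's quantities when $w(r)=(1-r)^+$, and Pollak's when $w\equiv1$. For any strategy $\mu$ with $I_\mu>0$ and any $T$ with finite ARL and delay, put
\[
\Gamma=\sum_{\nu\ge0}\E_\infty[w(R_\nu);T>\nu],\qquad
\bE Y=\frac1\Gamma\sum_{\nu\ge0}\E_\nu[w(R_\nu)Y;T>\nu].
\]
Under the corresponding probability $\bP$, the increments after $\nu$ are independent of the past and have the post-change law. Lemma \ref{lem:walk} therefore applies with the clock started at $\nu$, that is, to $\xi_k=\ln R_{\nu+k}-(S_{\nu+k}-S_\nu)$. With $N=T-\nu$, Wald's identity and \eqref{eq:one} read
\begin{equation}\label{eq:id}
I_\mu\bE N=\bE\ln R_T-\bE\xi_N,\qquad\Gamma\,\bE[1/R_T]=1-\E_0[R_0/R_T].
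\end{equation}
By the definition of the delays, $\bE N\le\D^\mu(T)$. Equality holds for $T=T_A$. Indeed, whenever $w(R_\nu)>0$, CuSum starts afresh from its least favorable state. For SRP, quasi-stationarity makes $\E_\nu[T_A-\nu\mid T_A>\nu]$ independent of $\nu$.

The last lemma says that $\Gamma/\E_\infty T$ and $\bE\xi$ are asymptotically the same for all stopping times.

\begin{lemma}\label{lem:avg}
Let $\mu_n$ converge to a maximizer $\mu$ in the sense of Lemma \ref{lem:compact}, and let $T_n$ have finite ARL $\gamma_n\to\infty$. Suppose either that $R_0=0$, or that $\mu_n=\mu$ and $T_n$ is the SRP procedure. Then
\[
\bE\sqrt{R_\nu}=O(1),\qquad\Gamma/\gamma_n\to\omega_\mu>0,\qquad\bE\xi\to C_\mu<\infty,
\]
where $\omega_\mu$ and $C_\mu$ depend only on $\mu$ and $w$.
\end{lemma}
\begin{proof}
Consider the probability $\pi_n=\gamma_n^{-1}\sum_\nu\PP_\infty(R_\nu\in\cdot\,,\,T_n>\nu)$. We have $\Gamma/\gamma_n=\int w\dd\pi_n$, and the $\bP$-law of $R_\nu$ is proportional to $w\dd\pi_n$. If $R_0=0$, then \eqref{eq:sum} gives
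\[
\sqrt{R_\nu}\,\mathbf{1}_{\{T_n>\nu\}}\le\sum_{j<\nu}\mathbf{1}_{\{T_n>j\}}e^{(S_\nu-S_j)/2},
\]
so $\int\sqrt r\dd\pi_n\le B=O(1)$. For SRP, $\pi_n$ is the law of $R_0$, and \eqref{eq:s} bounds the same integral. In both cases $(\pi_n)$ is tight.

For bounded continuous $f$, telescoping gives
\[
\int\Big(\E_\infty f\big((r+w(r))e^Z\big)-f(r)\Big)\pi_n(\mathrm{d}r)=\frac{\E_\infty[f(R_{T_n})-f(R_0)]}{\gamma_n}\to0 .
\]
Every limit point of $(\pi_n)$ is thus stationary for \eqref{eq:rec} under $\mu$ and $\PP_\infty$. There is only one stationary law $\pi$, because copies started at $r$ and $r'$ differ by at most $|r-r'|e^{S_k}\to0$. Hence $\pi_n\to\pi$, and $\omega_\mu=\int w\dd\pi$. If $\omega_\mu$ were $0$, the stationary chain would satisfy $R_k=R_0e^{S_k}\to0$. It would then sit at $0$, where $w=1$, a contradiction. This proves the first two claims.

For fixed $k$, $\xi_k$ is a continuous function of $(R_\nu,Z_{\nu+1},\ldots,Z_{\nu+k})$, so it converges in law. Its mean converges as well, since $\bE e^{\xi/2}=O(1)$ by Lemma \ref{lem:walk}(a). The same lemma, applied at time $\nu+k$, gives
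\[
\bE[\xi-\xi_k]\le B\,\bE R_{\nu+k}^{-1/2}\le B\rho^k,
\]
which is small for large $k$, uniformly in large $n$. So $\bE\xi\to C_\mu$, the mean of $\xi$ under $\mu$ when the statistic starts from the law $w\dd\pi/\omega_\mu$.
\end{proof}

\begin{theorem}\label{thm:third}
Suppose $\int\ell^2\dd Q<\infty$.
\begin{enumerate}
\item[(i)] There is a maximizer $\mu^*$ whose CuSum procedure with ARL $\gamma$ satisfies
\[\D_L^{\mu^*}(T_A)=\V_L(\gamma)+o(1).\]
\item[(ii)] If $\ell$ has no point mass, there is a maximizer $\mu^*$ whose SRP procedure with ARL $\gamma$ satisfies
\[\D_P^{\mu^*}(T_A)=\V_P(\gamma)+o(1).\]
\end{enumerate}
In particular, these statements hold for the maximizer when it is unique. In general they hold for each maximizer with the smallest value of $K_\mu=\ln\omega_\mu+G_\mu-C_\mu$. For every other maximizer they hold with $O(1)$ in place of $o(1)$.
\end{theorem}
\begin{proof}
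\emph{Step 1: the delay of $T_A$.} Fix a maximizer $\mu$, and let $T=T_A$ and $\kappa_A=\ln(R_T/A)$. We claim that $\kappa_A\to\kappa$ in law under $\bP$.

Let $\sigma$ be the first $k\ge\nu$ with $R_k\ge\sqrt A$. Since $R_\nu$ is tight, Lemma \ref{lem:walk}(b) shows that $a=\ln(A/R_\sigma)\to\infty$ in probability. Fix $\delta>0$. By Lemma \ref{lem:walk}(a), with probability tending to one,
\[
0\le\ln(R_k/R_\sigma)-(S_k-S_\sigma)\le\delta\qquad\text{for all }k\ge\sigma .
\]
Suppose $Z$ is non-arithmetic. With probability tending to $\Pr(\kappa\ge\delta)$, the walk $S_k-S_\sigma$ first reaches $a-\delta$ and $a$ at the same step. When both events occur, that step is $T$, and $\kappa_A$ is within $\delta$ of the walk's overshoot over $a$. Letting $\delta\to0$ proves the claim.

The arithmetic case arises only in (i), because in (ii) the law of $Z$ has a continuous part. For CuSum, $\ln R_k\in h\mathbb{Z}$ for $k\ge1$, so we may round $\ln A$ up to $h\mathbb{Z}$ without changing $T_A$. For $\delta<h$ the displayed difference is then zero, and the claim follows again.

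By Lemma \ref{lem:walk}(b), $\kappa_A$ is uniformly integrable. By Lemma \ref{lem:walk}(a) at time $T$, $\bE[\xi-\xi_N]\le B/\sqrt A\to0$. Also $\E_0[R_0/R_T]\le\E\sqrt{R_0}/\sqrt A\to0$. The second identity in \eqref{eq:id} therefore gives $\ln A=\ln\Gamma+\ln\bE e^{-\kappa_A}+o(1)$. Substituting this in the first identity and using Lemma \ref{lem:avg}, we obtain
\begin{equation}\label{eq:exp}
I^*\D^\mu(T_A)=\ln\gamma+K_\mu+o(1).
\end{equation}

\emph{Step 2: the lower bound.} Let $K^*=\liminf_{\gamma\to\infty}(I^*\V(\gamma)-\ln\gamma)$. Step 1 for CuSum and $\V_P\le\V_L$ show that $K^*<\infty$. Choose $\mu_n\in\U$ and $T=T_n$ with finite ARL $\gamma_n\to\infty$ such that
\[
\limsup_n\big(I^*\D^{\mu_n}(T_n)-\ln\gamma_n\big)\le K^* .
\]
Lemma \ref{lem:lower} forces $I_{\mu_n}\to I^*$. After passing to a subsequence, $\mu_n$ converges to a maximizer $\mu$ as in Lemma \ref{lem:compact}. We show that $K^*\ge K_\mu$.

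Run the statistic for $\mu_n$ from $R_0=0$, and put $y_k=\ln(R_k/\Gamma)$. By \eqref{eq:id}, $\bE e^{-y_T}=1$, so $\bE y_T=\bE\psi(y_T)$ and
\begin{equation}\label{eq:low}
I^*\D^{\mu_n}(T_n)\ge\ln\Gamma+\bE\psi(y_T)-\bE\xi .
\end{equation}
By Lemma \ref{lem:avg}, it follows that $\bE\psi(y_T)=O(1)$, and it suffices to prove $\liminf_n\bE\psi(y_T)\ge G_\mu$.

Let $u$ be the function of Lemma \ref{lem:u} for the limit strategy $\mu$. The laws of $Z$ converge weakly and are uniformly integrable, so they can be coupled to converge in $L^1$. Since $u$ is Lipschitz, there are $\delta_n\downarrow0$ such that, under $\mu_n$,
\[
\E_0u(x+Z)\ge u(x)-\delta_n\qquad\text{for all }x .
\]
Choose $M=M_n\to\infty$ with $M\delta_n\to0$ and $M\le\frac12\ln\Gamma$. Let $\sigma$ be the first $k\ge\nu$ with $y_k\ge-M$, and let $F=\{\sigma\le T\}$. We record three facts.
\begin{itemize}
\item $\bP(F^c)\le\bP(y_T<-M)\le\bE\psi(y_T)/\psi(-M)\to0$.
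\item $y_\sigma\to-\infty$ in probability. Indeed, $R_\nu$ is tight, so the overshoot $y_\sigma+M$ is tight by Lemma \ref{lem:walk}(b) and uniform integrability.
\item $\bE(T-\sigma)^+=O(M)$. This follows from Wald's identity, since on $F$ we have $S_T-S_\sigma\le y_T+M\le\psi(y_T)+1+M$.
\end{itemize}
Now
\begin{align*}
\bE\psi(y_T)&\ge\bE[u(y_T);F]\\
&\ge\bE[u(y_\sigma+S_T-S_\sigma);F]-O(\Gamma^{-1/4})\\
&\ge\bE[u(y_\sigma);F]-O(M\delta_n)-O(\Gamma^{-1/4}).
\end{align*}
The second line uses the Lipschitz property and Lemma \ref{lem:walk}(a) at time $\sigma$, where $R_\sigma\ge\sqrt\Gamma$. The third line is optional stopping for the submartingale $u(x+S_k)+k\delta_n$. It applies because $(T-\sigma)^+$ is integrable and the increments are bounded in conditional absolute mean. By the first two facts and Lemma \ref{lem:u}, the last line has lower limit at least $G_\mu$. Thus $K^*\ge K_\mu$.

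\emph{Step 3: conclusion.} By Step 2, $I^*\V(\gamma)\ge\ln\gamma+K_\mu-o(1)$ for one fixed maximizer $\mu$. For any maximizer $\mu^*$, comparison with \eqref{eq:exp} gives
\[
0\le\D^{\mu^*}(T_A)-\V(\gamma)\le(K_{\mu^*}-K_\mu)/I^*+o(1).
\]
All the assertions follow.
\end{proof}

\begin{remark}
Part (ii) has the hypotheses of Theorem III.2 of \cite{ren}, and it compares SRP with all stopping times as well as all strategies. For SRP we have $\omega_\mu=1$, and \eqref{eq:exp} agrees with the expansion in \cite[Theorem 3.4]{tpp}.
\end{remark}

\section{A Counterexample}\label{sec:example}
Theorem III.1 of \cite{ren} is Theorem \ref{thm:third}(i) without the second moment. That statement fails for a simple reason. A rare observation whose log-likelihood ratio is far above $\ln\gamma$ counts fully towards the K-L divergence, although its excess over $\ln\gamma$ does not speed up detection.

\begin{theorem}\label{thm:example}
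Let $\eta(\gamma)>0$ tend to $0$ as $\gamma\to\infty$. There are mutually absolutely continuous $P$ and $Q$ on a countable set, with $0<\mathbb{D}(Q\|P)<\infty$, and an $\epsilon\in(0,1)$, for which the following holds. The maximizer $\mu^*$ is unique, and along a sequence $\gamma\to\infty$ its CuSum procedure with ARL exactly $\gamma$ satisfies
\[
\D_L^{\mu^*}(T_A)-\V_L(\gamma)\ge\eta(\gamma)\ln\gamma .
\]
\end{theorem}
\begin{proof}
\emph{Construction.} The alphabet consists of a letter $x_0$ and, at each level $n\ge1$, three letters $x_n,y_n,z_n$. Start with $p_1=10^{-4}$ and $b_0=2$. Given $p_n$ and $b_{n-1}$, choose $a_n\ge100$ so large that
\begin{equation}\label{eq:choice}
p_na_n\ge n\big(b_{n-1}+\ln(1/p_n)\big),\qquad\eta(\gamma)\le p_n/n\ \text{ for all }\gamma\ge e^{a_n}.
\end{equation}
Put $b_n=na_n$ and $p_{n+1}=p_ne^{-b_n}/b_n$, and define
\[
\begin{array}{c|ccc}
 & x_n & y_n & z_n\\ \hline
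P & 2p_{n+1} & p_n-2p_{n+1} & p_n\\
L & e^{b_n} & 2 & 3
\end{array}
\]
The letter $x_0$ takes the remaining mass under both laws. Let $\epsilon=\sum_np_n$. Since $Q(x_n)b_n=2p_n$, the K-L divergence is finite. Note that $\sum_{j>n}p_j<2p_{n+1}\le e^{-100}p_n$.

The letters other than $x_0$ have total mass at most $6\epsilon$ under either law. So no admissible $\mu$ sends $x_0$, and every admissible $\mu$ has $|c_\mu-1|<10^{-3}$. For $|c-1|<10^{-3}$, direct calculation shows that $P(x)\,d(L(x),c)/p_n$ lies in
\begin{equation}\label{eq:values}
(1.9,\,2)\ \text{ for }x=x_n,\qquad(0.3,\,0.4)\ \text{ for }x=y_n,\qquad(1.2,\,1.4)\ \text{ for }x=z_n .
\end{equation}

\emph{The maximizer.} Let $\mu^*$ send exactly the letters $x_n$ and $y_n$, $n\ge1$. It uses energy $\epsilon$. Let $\mu\in\U$ first differ from it at level $n$. At that level $\mu$ can spend at most $\sum_{j\ge n}p_j<p_n+2p_{n+1}$. It therefore sends either $z_n$ alone or a proper subset of $\{x_n,y_n\}$. By \eqref{eq:swap} and \eqref{eq:values},
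\[
I_{\mu^*}-I_\mu\ge0.3p_n-1.4\sum_{j>n}p_j>0 .
\]
So $\mu^*$ is the unique maximizer.

\emph{Its delay.} Let $n$ be large, and let $\gamma$ be the ARL of the CuSum procedure $T=T_A$ for $\mu^*$ with $A=e^{a_n}$. We know that $\gamma\ge A$. A run of $\lceil a_n/\ln2\rceil$ letters $y_1$ triggers the alarm, so $\ln\gamma=O(a_n)=o(b_n)$. Hence
\[
\E_0[Z\wedge\ln\gamma]\le I^*-Q(x_n)(b_n-\ln\gamma)\le I^*-1.9p_n .
\]
We repeat the proof of Lemma \ref{lem:lower} with truncated increments, using the average \eqref{eq:avg}. Let $N'$ be the smaller of $N$ and the first $j\ge1$ with $Z_{\nu+j}>\ln\gamma$. Let $S'=\sum_{j=1}^{N'}(Z_{\nu+j}\wedge\ln\gamma)$.

On $\{N'=j\}$, either $N=j$ and $S'=S_T-S_\nu$, or $S'=S_{\nu+j-1}-S_\nu+\ln\gamma$. By \eqref{eq:key} and \eqref{eq:com} respectively, each case contributes at most $1/\gamma$ to $\bE[e^{-S'};N'=j]$. Wald's identity and Jensen's inequality then give
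\[
\big(\E_0[Z\wedge\ln\gamma]+\lambda\big)\bE N'\ge\ln(\lambda\gamma/2).
\]
Taking $\lambda=0.3p_n$, we obtain
\begin{equation}\label{eq:bad}
\D_L^{\mu^*}(T_A)\ge\frac{\ln\gamma+\ln(0.15p_n)}{I^*-1.6p_n}.
\end{equation}

\emph{A better strategy.} Let $\mu_n$ agree with $\mu^*$ below level $n$ and send only $z_j$ at each level $j\ge n$. It is admissible, and its increments are at most $b_{n-1}$. By \eqref{eq:swap} and \eqref{eq:values},
\[
I_{\mu_n}\ge I^*-1.2\sum_{j\ge n}p_j\ge I^*-1.3p_n .
\]
The derivations of \eqref{eq:upper} and \eqref{eq:one} apply to any strategy with positive divergence. So the CuSum procedure for $\mu_n$ with threshold $\gamma$ has ARL at least $\gamma$, and
\begin{equation}\label{eq:good}
\V_L(\gamma)\le\frac{\ln\gamma+b_{n-1}}{I^*-1.3p_n}.
\end{equation}
By \eqref{eq:choice}, both $b_{n-1}$ and $\ln(1/p_n)$ are $o(p_n\ln\gamma)$. The right side of \eqref{eq:bad} thus exceeds that of \eqref{eq:good} by $(0.3+o(1))\,p_n\ln\gamma/(I^*)^2$. This tends to infinity, and it is at least $\eta(\gamma)\ln\gamma$ for large $n$.
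\end{proof}

\section{Conclusion and Future Work}\label{sec:end}
Averaging over the change time reduces the first-order optimality of the K-L maximizing censoring strategy to Wald's identity and Jensen's inequality. The same average, kept as an identity, gives third-order optimality in Lorden's and Pollak's problems under a finite second moment. With only a finite K-L divergence, the first-order statement for Lorden's problem cannot be improved.

The counterexample uses a discrete alphabet and deterministic strategies, both of which are permitted in Theorem III.1 of \cite{ren}. We have not determined whether the second moment can be dropped when the observations have no atoms, or when the sensor may randomize.

\begin{thebibliography}{99}
\bibitem{lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, pp.~1897--1908, 1971.
\bibitem{pollak} M. Pollak, ``Optimal detection of a change in distribution,'' \emph{Ann. Statist.}, vol.~13, pp.~206--227, 1985.
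\bibitem{ren} X. Ren, J. Chen, K. H. Johansson, and L. Shi, ``Quickest change detection with a censoring sensor in the minimax setting,'' arXiv:1411.3107, 2014.
\bibitem{moustakides} G. V. Moustakides, ``Optimal stopping times for detecting changes in distributions,'' \emph{Ann. Statist.}, vol.~14, pp.~1379--1387, 1986.
\bibitem{tpp} A. G. Tartakovsky, M. Pollak, and A. S. Polunchenko, ``Third-order asymptotic optimality of the generalized Shiryaev-Roberts changepoint detection procedures,'' \emph{Theory Probab. Appl.}, vol.~56, pp.~457--484, 2012; arXiv:1005.1129.
\bibitem{rago} C. Rago, P. Willett, and Y. Bar-Shalom, ``Censoring sensors: A low-communication-rate scheme for distributed detection,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~32, pp.~554--568, 1996.
\bibitem{mei} Y. Mei, ``Information bounds and quickest change detection in decentralized decision systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~2669--2681, 2005.
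\bibitem{lai} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, pp.~2917--2929, 1998.
\bibitem{ramdas} A. Ramdas, ``A complete characterization of sequential testability and change detectability in i.i.d.\ models,'' arXiv:2609.05752, 2026.
\bibitem{siegmund} D. Siegmund, \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.
\bibitem{pt} M. Pollak and A. G. Tartakovsky, ``Optimality properties of the Shiryaev-Roberts procedure,'' \emph{Statist. Sinica}, vol.~19, pp.~1729--1739, 2009.
\bibitem{wald} A. Wald, \emph{Sequential Analysis}. Wiley, 1947.
\bibitem{bregman} A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh, ``Clustering with Bregman divergences,'' \emph{J. Mach. Learn. Res.}, vol.~6, pp.~1705--1749, 2005.
\bibitem{laisiegmund} T. L. Lai and D. Siegmund, ``A nonlinear renewal theory with applications to sequential analysis I,'' \emph{Ann. Statist.}, vol.~5, pp.~946--954, 1977.
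\bibitem{crs} Y. S. Chow, H. Robbins, and D. Siegmund, \emph{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin, 1971.
\bibitem{lorden77} G. Lorden, ``Nearly-optimal sequential tests for finitely many parameter values,'' \emph{Ann. Statist.}, vol.~5, pp.~1--21, 1977.
\bibitem{gut} A. Gut, \emph{Stopped Random Walks: Limit Theorems and Applications}, 2nd~ed. Springer, 2009.
\end{thebibliography}
\end{document}
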